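# Instance-Optimal Sample Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Axelrod et al. (2020) introduced sample amplification, the task of turning $n$ i.i.d. samples from an unknown distribution into a dataset that is statistically close to $n+r$ i.i.d. samples. They asked to what extent a single amplifier can compete, on every discrete distribution, with an oracle that knows the distribution up to relabeling. We answer this question. On the distributions for which the oracle can add $R$ samples, a single near-linear time amplifier adds
$$\min\{R^{4/3}n^{-1/6},\ R,\ n^{5/6}\}$$
samples, up to logarithmic factors. This is optimal up to logarithmic factors for $R=n^\rho$ and every fixed $\rho>1/8$. For $\rho\le 1/8$, no amplifier can guarantee more than $n^{o(1)}$ additional samples. Instance-optimal amplification is therefore possible between $\sqrt n$ and $n^{5/6}$, and a polynomial loss is unavoidable on either side of this range.

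## 1 Introduction

Worst-case guarantees for statistical problems on large alphabets are often far more pessimistic than the distribution at hand warrants. A standard remedy is to compare an algorithm, on each distribution separately, with an oracle that is told the list of probabilities but not which symbol carries which probability. For learning, the outcome of this comparison is well understood: one estimator does nearly as well as the oracle on every distribution (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016).

Less is known about generating data. In the *sample amplification* problem of Axelrod, Garg, Sharan and Valiant (2020), an amplifier $T$ receives $n$ samples from an unknown distribution $p$ and must output $n+r$ points such that
$$\mathrm{TV}\big(T(p^n),\,p^{n+r}\big)\le 1/3 .$$
In other words, a verifier who knows $p$ should have little advantage in telling the output from a genuine dataset. This measures how far a data supplier can pad a dataset without being caught. For distributions supported on $k$ elements, the optimal $r$ is of order $n/\sqrt k$.

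The amplifier that attains this bound duplicates random sample points. Axelrod et al. observed that this can be a poor strategy for a particular distribution, because it may repeat a symbol that a genuine sample would never repeat. They suggested that Good–Turing corrections should help, and asked to what extent there is a scheme that "performs nearly as well as a hypothetical optimal scheme that knows distribution $D$ up to relabeling/permuting the domain."

### 1.1 Our Contributions

We answer this question for distributions on a countably infinite set of labels, with no restriction on the support. Suppose the oracle can add $n^\rho$ samples. The best exponent that an amplifier without the oracle's knowledge can guarantee is as follows.

| Oracle's exponent | Best guaranteed exponent |
|---|---|
| $0\le\rho\le 1/8$ | $0$ |
| $1/8\le\rho\le 1/2$ | $(8\rho-1)/6$ |
| $1/2\le\rho\le 5/6$ | $\rho$ |
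| $\rho\ge 5/6$ | $5/6$ |

First, we identify two obstructions to instance optimality. Above $n^{5/6}$, the oracle benefits from knowing about $n^{1/3}$ probabilities that other amplifiers must estimate. Below $\sqrt n$, there are distributions whose samples look alike but which must be amplified in incompatible ways.

Second, we match the oracle up to logarithmic factors between these thresholds. The oracle is computationally unbounded and may delete or alter its input. Our amplifier runs in near-linear time and only inserts points.

Third, we give an amplifier that attains the optimal exponent below $\sqrt n$. In one of its cases it duplicates sample points without evidence from the data that doing so is safe. We prove that in this case the oracle cannot succeed unless duplication is safe.

### 1.2 Related Works

The worst-case bound $\Theta(n/\sqrt k)$ and the question studied here are due to Axelrod et al. (2020). Axelrod, Garg, Han, Sharan and Valiant (2024) developed general upper and lower bound techniques for amplifying a known class of distributions. We use two of them: a reduction from amplification to estimation in $\chi^2$ divergence (Lemma 3.1), and a voting test for product models (Section 4.1). Neither paper gives a guarantee relative to the relabeling oracle.

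Comparisons with such oracles have been studied for classification and closeness testing (Acharya et al., 2012), and for learning in total variation (Valiant and Valiant, 2016). For learning in KL divergence, Orlitsky and Suresh (2015) proved a regret lower bound of order $n^{-2/3}$, and Han et al. (2025) matched it up to logarithmic factors. Our exponent $5/6$ has the same origin, namely that $n$ samples resolve about $n^{1/3}$ different probability values (see also Han and Shiragur, 2021). These learning guarantees do not directly give amplifiers, because KL divergence barely penalizes overestimating a very rare symbol.

The estimator in Section 6 is a binned, held-out version of the Good–Turing estimator (Good, 1953; Church and Gale, 1991). Section 4.3 uses moment matching, as in Raskhodnikova et al. (2009) and Valiant (2011). The exchange argument in Lemma 3.4 is classical in ranking and selection (Eaton, 1967). The change of measure in Lemma 6.3 is standard in channel coding converses (Verdú and Han, 1994).

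### 1.3 Preliminaries

**Notation.** Elements of $\mathbb N$ are called *labels*. A *relabeling* of a distribution $p$ on $\mathbb N$ is a distribution $p_\sigma=p\circ\sigma$, where $\sigma$ is a permutation. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a=\Theta(b)$. Constants are absolute, except that in Section 4 they may depend on $\rho$. Throughout, $n$ is sufficiently large and $L=\lceil\ln n\rceil$. "With high probability" means with probability $1-o(1)$.

**Notation.** Put $\lambda_x=np(x)$. For a set $G$ of labels and an integer $j\ge0$, let
$$W_j(G)=\sum_{x\in G:\ p(x)>0}\lambda_x\min\{1,\lambda_x\}^{j-1},\qquad W_j=W_j(\mathbb N).$$
Thus $W_1=n$. For fixed $j\ge1$, $W_j$ is roughly the number of sample points whose label appears at least $j$ times.

**Definition 1.1.** An *$(n,r)$-amplifier* is a randomized map $T:\mathbb N^n\to\mathbb N^{n+r}$. Its *error* on $p$ is $\mathrm{TV}(T(p^n),p^{n+r})$.

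An $(n,r)$-amplifier yields an $(n',r')$-amplifier with no larger error whenever $n'\ge n$ and $r'\le r$: pass the extra inputs through and discard surplus outputs.

**Definition 1.2 (The oracle).** Let $r^*(p,n)$ be the supremum of all $r$ for which some $(n,r)$-amplifier has error at most $1/3$ on every relabeling of $p$.

**Definition 1.3 (Competing with the oracle).** Let $u(n,R)$ be the supremum of all $r$ for which a single $(n,r)$-amplifier has error at most $1/3$ on every $p$ with $r^*(p,n)\ge R$.

The function $u(n,R)$ is nondecreasing in $R$. Instance optimality at level $R$ means that $u(n,R)$ is nearly $R$.

## 2 Technical Overview

Define
$$g(n,R)=\min\{R^{4/3}n^{-1/6},\ R,\ n^{5/6}\}.$$

### 2.1 Limits on Competing with the Oracle

**Theorem 2.1.** *For every fixed $\rho>1/8$,*
$$u(n,n^\rho)=O\big(g(n,n^\rho)\ln^2 n\big).$$
*For $\rho\le1/8$, $u(n,n^\rho)\le n^{o(1)}$. Moreover, $u(n,\infty)=O(n^{5/6}\ln^{1/6}n)$.*

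*Proof Idea.* If $p$ has $d\approx n^{1/3}$ well-separated probabilities, the oracle recovers $p$ exactly from the counts. Any other amplifier faces $d$ unknown parameters, and a voting test detects it once $r\gg n/\sqrt d$.

Below $\sqrt n$, we construct two ensembles with indistinguishable samples. In one, it is safe to repeat labels seen once. In the other, these labels are too rare to repeat, but it is safe to repeat labels seen twice. Each strategy is detected in the opposite ensemble. ∎

### 2.2 A Matching Amplifier

**Theorem 2.2.** *For every $R\ge1$ and every integer $1\le r\le g(n,R)/\ln^3n$, there is an $(n,r)$-amplifier running in time $O(n\log n)$ whose error is $o(1)$, uniformly over $R$, $r$ and all $p$ with $r^*(p,n)\ge R$.*

The parameter $R$ can be computed from $n$ and the target $r$, by taking the least value for which the inequality holds. Running times count label comparisons and random draws at unit cost.

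*Proof Idea.* We compute a distribution $q$ from part of the sample and shuffle $r$ draws from $q$ into the rest.

Above $\sqrt n$, we group labels with similar counts into about $n^{1/3}$ cells, and take $q$ to be uniform within each cell. A successful oracle forces the missing mass to be small and the relabeling to be nearly learnable. Two labels in one cell are almost interchangeable under the posterior, so their probabilities must then be close on average.

Below $\sqrt n$, we copy labels seen at least twice or at least three times, provided there are enough of them. If there are not, the oracle must repeat labels seen only once. Its success then shows that copying arbitrary sample points is safe. ∎

### 2.3 Examples

**Example 2.3 (Uniform distributions).** Let $p$ be uniform on $k$ labels and let $n=\lceil\beta k\ln k\rceil$, with $\beta\in(0,2/3]$ fixed. The worst-case bound allows $\tilde\Theta(\sqrt k)$ additional samples. Applying Lemma 3.1 to the uniform distribution on the labels seen in the first $n-k$ points gives $r^*(p,n)\gtrsim k^{(1+\beta)/2}$. By Theorem 2.2, this many samples can be added, up to logarithmic factors, without knowing that $p$ is uniform.

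**Example 2.4 (One heavy label).** Following Axelrod et al. (2020), put mass $1/2$ on one label and spread the rest over an enormous set. Duplicating random sample points soon repeats a rare label. Inserting copies of the heavy label shows that $r^*(p,n)\gtrsim\sqrt n$, so our amplifier adds $\tilde\Omega(\sqrt n)$ samples.

## 3 Basic Lemmas

To *shuffle in* $r$ draws from $q$ means to insert them at a uniformly random set of positions.

**Lemma 3.1 (Axelrod et al., 2024).** *Shuffling $r$ independent draws from $q$ into $h$ independent draws from $p$ gives a distribution within total variation distance $r\sqrt{\chi^2(q\|p)/h}$ of $p^{h+r}$.*

*Proof.* Let $\chi=\chi^2(q\|p)$, let $Q$ be the law of the result, and let $I,I'$ be independent uniform $r$-subsets of $[h+r]$. Then
$$1+\chi^2(Q\|p^{h+r})=\mathbb E(1+\chi)^{|I\cap I'|}\le\sum_{i=0}^r\binom ri\chi^i\Big(\frac rh\Big)^i\le e^{r^2\chi/h}.$$
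Now apply $\mathrm{KL}\le\ln(1+\chi^2)$ and Pinsker's inequality. ∎

We always compute $q$ from the remaining sample points and output those points unchanged. The error is then at most the expectation of the conditional error.

For a sample $s$, let $D_j^G(s)$ be the number of labels in $G$ that appear at least $j$ times. Write $D_j=D_j^{\mathbb N}$ and $D_{\ge j}=\sum_{i\ge j}D_i$. The length of $s$ is $D_{\ge1}(s)$.

**Lemma 3.2.** *Let $F=D_j^G$, or let $F=D_{\ge j}$ and $G=\mathbb N$. If $X\sim p^n$ and $Z\sim p^{n+r}$ with $r\le n$, then*
$$0\le\mathbb EF(Z)-\mathbb EF(X)\le 2^{j-1}rW_j(G)/n .$$
*The means and variances of $F(X)$ and $F(Z)$ are at most $2^jW_j(G)$.*

*Proof.* Adding a point increases $F$ by $0$ or $1$. An increase requires that its label lie in $G$ and already appear at least $j-1$ times. For samples of size at most $2n$, this has probability at most $\sum_{x\in G}p(x)\min\{1,2\lambda_x\}^{j-1}\le2^{j-1}W_j(G)/n$. This gives the claims about means. Theorem B.1 gives the variances. ∎

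We next define three choices of $q$. Split the sample into blocks $S_1,S_2,S_3$ of size $\lfloor n/4\rfloor$ and a remainder $S_4$. Let $c_1(x)$ be the count of $x$ in $S_1$, and put
$$c_2(x)=c_1(x)\mathbf 1\{x\in S_2\},\qquad c_3(x)=c_2(x)\mathbf 1\{x\in S_3\}.$$
Let $\widehat W_j(G)=\sum_{x\in G}c_j(x)$, and let $q_j^G$ be the distribution on $G$ proportional to $c_j$. We omit $G$ when $G=\mathbb N$.

**Lemma 3.3.** *There is a constant $c_*>0$ such that, for $j\in\{1,2,3\}$:*

*(a) $\Pr[\widehat W_j\le c_*W_j]\lesssim1/W_j$.*

*(b) For every $G$ and $w>0$,*
$$\mathbb E\Big[\mathbf 1\{\widehat W_j(G)\ge w\}\sqrt{\chi^2(q_j^G\|p)/|S_4|}\Big]\lesssim\frac{\sqrt{W_{j-1}(G)}}{w}.$$

*Proof.* Since $\Pr[x\in S_i]\asymp\min\{1,\lambda_x\}$, we have $\mathbb E\widehat W_j\asymp W_j$ and
$$\mathbb Ec_j(x)^2\le(\lambda_x+\lambda_x^2)\min\{1,\lambda_x\}^{j-1}.\tag{1}$$
Within a block, the counts of different labels are nonpositively correlated, as are their indicators of appearance. The blocks are independent, so $\mathrm{Cov}(c_j(x),c_j(y))\le0$ for $x\ne y$.

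If $\lambda_x\le1$, then (1) gives $\mathrm{Var}\,c_j(x)\le2\lambda_x^j$. Otherwise, $\mathrm{Var}\,c_j(x)\le\lambda_x+2\lambda_x^2e^{-\lambda_x/5}\lesssim\lambda_x$. Hence $\mathrm{Var}\,\widehat W_j\lesssim W_j$, and Chebyshev's inequality proves (a).

On the event in (b), $\chi^2(q_j^G\|p)\le w^{-2}\sum_{x\in G}c_j(x)^2/p(x)$. By (1), the sum has expectation at most $2nW_{j-1}(G)$. Apply Jensen's inequality. ∎

To reason about an arbitrary $(\ell,r)$-amplifier $T$, we use the *relabeling experiment*. Let $p$ have finite support of size $k$, contained in a finite set $\Omega$ that we may take as large as we wish. Draw a uniform permutation $\sigma$ of $\Omega$, draw $X\sim p_\sigma^\ell$, and set $Y=T(X)$. Given $\sigma$, couple these with $Z\sim p_\sigma^{\ell+r}$ so that $\Pr[Y\ne Z\mid\sigma]$ equals the error of $T$ on $p_\sigma$.

**Lemma 3.4.** *In the relabeling experiment:*

*(a) Given $(X,Y)$, the law of $\sigma$ is invariant under exchanging two labels of $\Omega$ that have equal counts in $X$.*

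*(b) The probability that $Y=Z$ and $Y$ contains a label absent from $X$ is at most $(\ell+r)k/(|\Omega|-\ell)$.*

*(c) Fix $\eta\ge0$ and let $\Lambda=\{x\in\Omega:p_\sigma(x)\le\eta\}$. Let $U,V\subseteq\Omega$ be determined by $X$, $Y$ and independent coins. Suppose every label in $V$ appears in $X$ at least as often as every label outside $V$. Then for every $z$,*
$$\Pr\big[\,|U|\ge|V|\text{ and }|U\cap\Lambda|\le z\,\big]\le\Pr\big[\,|V\cap\Lambda|\le z\,\big].$$

*Proof.* Let $N_x$ be the count of $x$ in $X$. Given $X$, $Y$ and the coins, the probability of $\sigma$ is proportional to $\prod_xp_\sigma(x)^{N_x}$. This proves (a). By (a), each unseen label lies in the support with conditional probability at most $k/(|\Omega|-\ell)$, which proves (b).

For (c), condition on the same variables and assume $|U|\ge|V|$. Shrinking $U$ only increases the probability that $|U\cap\Lambda|\le z$, so assume $|U|=|V|$. Take $x\in U\setminus V$ and $y\in V\setminus U$, and let $U'=(U\setminus\{x\})\cup\{y\}$. Exchanging $\sigma(x)$ and $\sigma(y)$ is a bijection from
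$$\{\sigma:|U\cap\Lambda|\le z<|U'\cap\Lambda|\}\quad\text{to}\quad\{\sigma:|U'\cap\Lambda|\le z<|U\cap\Lambda|\}.$$
On the first set, $p_\sigma(x)>p_\sigma(y)$. Since $N_y\ge N_x$, the exchange does not decrease the probability of $\sigma$. Thus replacing $U$ by $U'$ does not decrease the probability of interest. Repeat until $U=V$. ∎

## 4 Lower Bounds for Instance-Optimal Amplification

This section proves Theorem 2.1, with one construction for each term of $g$.

### 4.1 The Bound $n^{5/6}$

Let $d=\lfloor c(n/\ln n)^{1/3}\rfloor$ for a small constant $c$. For $i\in[d]$, put $\mu_i=\mu(1+i/(2d))$, where $\mu\asymp n/d$ is chosen so that $\sum_i2\mu_i=n$. For $s\in\{\pm1\}^d$, define $p_s$ on $3d$ labels $a_i,b_i,b_i'$ by
$$np_s(a_i)=\mu_i+s_i\sqrt{\mu_i},\qquad np_s(b_i)=np_s(b_i')=\tfrac12(\mu_i-s_i\sqrt{\mu_i}).$$

Distinct values of $np_s$ differ by at least $\mu/(4d)-O(\sqrt\mu)$. For small $c$, this exceeds any prescribed multiple of $\sqrt{\mu\ln n}$. By Theorem B.2, rounding each count to the nearest value of $np_s$ recovers a relabeled distribution exactly, with high probability. Hence $r^*(p_s,n)=\infty$.

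Suppose one amplifier has error at most $1/3$ on every $p_s$, with $r=\lceil Cn/\sqrt d\rceil$. Let $t_1=1+r/(4n)$ and $t_2=1+3r/(4n)$. Given a sample of size $\mathrm{Poi}(t_1n)$, apply the amplifier to its first $n$ points and keep the first $\mathrm{Poi}(t_2n)$ outputs. Since $r/\sqrt n\to\infty$, the result is within $1/3+o(1)$ of a genuine sample of size $\mathrm{Poi}(t_2n)$.

Let $s$ be uniform. For a sample, let $\Delta_i$ be the count of $a_i$ minus the counts of $b_i$ and $b_i'$. Its *score* is the number of $i$ with $\mathrm{sign}(\Delta_i)=s_i$, with ties broken at random.

For a genuine sample of size $\mathrm{Poi}(tn)$, the variables $s_i\Delta_i$ are independent, with mean $2t\sqrt{\mu_i}$ and variance $2t\mu_i$. By Theorem B.3, for $t\in[1,2]$ the score has mean
$$d\,\Phi(\sqrt{2t})+O(d/\sqrt\mu)=d\,\Phi(\sqrt{2t})+O(1).$$
Its variance is at most $d/4$. For large $C$, the means at $t_1$ and $t_2$ differ by at least $10\sqrt d$.

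Given the input sample, the signs $s_i$ are independent, and $\mathrm{sign}(\Delta_i)$ is a most likely value of $s_i$. The score of any output is therefore stochastically dominated by the score of the input. By Chebyshev's inequality, the output's score exceeds the midpoint of the two means with probability at most $0.01$. A genuine sample at $t_2$ does so with probability at least $0.99$, a contradiction.

Thus $u(n,\infty)\lesssim n/\sqrt d\asymp n^{5/6}\ln^{1/6}n$. This covers $\rho\ge5/6$.

### 4.2 The Bound $R$

Let $1/2\le\rho\le5/6$ and $w=n^{1-2\rho}/\ln n$. Let $p$ put mass $1-w$ on one label and spread the rest uniformly over a set $G$ of $n^3$ labels. By Lemma 3.1, shuffling in $r$ copies of the first sample point has error at most $w+O(r\sqrt{w/n})$. Hence $r^*(p,n)\ge n^\rho$.

Now take $r=\lceil C\sqrt{n/w}\rceil$. Between sample sizes $n$ and $n+r$, the mean of $D_1^G$ grows by at least $rw/2$. Both variances are at most $2nw$. For large $C$, in the relabeling experiment $Z$ therefore contains a label absent from $X$ with probability at least $0.9$. Lemma 3.4(b) then gives $\P r[Y=Z]\le0.11$. Thus $u(n,n^\rho)\le r^*(p,n)\lesssim n^\rho\sqrt{\ln n}$.

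### 4.3 The Bound $R^{4/3}n^{-1/6}$

Fix $1/8<\rho<1/2$. Set
$$\alpha=(n^{2\rho-1}\ln n)^{1/3},\qquad\nu=n^{-2},\qquad r=\lceil\sqrt{n\alpha^4}\,\ln n\rceil.$$
Then $\alpha\to0$, $n\alpha^4\to\infty$, and $r\lesssim n^{(8\rho-1)/6}\ln^2n$. We show that $u(n,n^\rho)<r$.

**Two ensembles.** Fix $J$ with $n\alpha^{J+1}\to0$. Let $y_1,\dots,y_J$ solve
$$\sum_{i=1}^Jy_i\,i^j=\frac{2(\alpha^{2j-2}-\nu^{j-1})}{\alpha^j},\qquad j\in[J].\tag{2}$$
The matrix is a fixed invertible Vandermonde-type matrix, and the right sides lie in $[0,2]$. So $|y_i|\le\kappa-1$ for a constant $\kappa$. Define types of labels as follows.

| Type $t$ | Weight $w_t$ | $a_t$ in ensemble A | $a_t$ in ensemble B |
|---|---|---|---|
| main, $i\in[J]$ | $i\alpha$ | $\kappa n$ | $(\kappa+y_i)n$ |
| light | $\alpha^2$ | $2n/\alpha^2$ | $0$ |
| dust | $\nu$ | $0$ | $2n/\nu$ |

In either ensemble, independently create $\mathrm{Poi}(a_te^{w_t})$ labels of each type $t$. Condition on each of these numbers being within a factor $1\pm n^{-1/4}$ of its mean, which holds with high probability. Name the labels by a uniform injection into $\Omega=[n^6]$, and let $p$ be proportional to the weights. The total weight is $(2+o(1))n$.

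**The samples are indistinguishable.** Give each label an independent Poisson count with mean equal to its weight. Before the conditioning, the numbers of labels with count $j=1,2,\dots$ are independent Poisson variables with means $\sum_ta_tw_t^j/j!$. By (2), these means agree in the two ensembles for $j\le J$. Their sum over $j>J$ is $o(1)$.

Given these numbers, the assignment of counts to $\Omega$ is uniform. With high probability there are at least $n$ points in total, and the first $n$ of them in a random order are i.i.d. from $p$. So the laws of the input sample $X$ in the two ensembles are within $o(1)$ in total variation.

**The oracle succeeds in both ensembles.** In A, $W_0\lesssim n/\alpha^2$. By Lemmas 3.1 and 3.3, shuffling in $\lceil n^\rho\rceil$ draws from $q_1$ has error $O(n^\rho/\sqrt{n\alpha^2})=o(1)$.

In B, let $G$ be the set of main labels. With high probability no dust label repeats, and then $q_2=q_2^G$. We have $W_2\asymp n\alpha^2$ and $W_1(G)\asymp n\alpha$. Using $q_2$ therefore gives error $o(1)+O(n^\rho/\sqrt{n\alpha^3})=o(1)$.

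So $r^*(p,n)\ge n^\rho$ for every distribution in either ensemble.

**No amplifier succeeds in both.** Suppose an $(n,r)$-amplifier has error at most $1/3$ on all these distributions. Given the numbers of labels of each type, each ensemble is a relabeling experiment. Let $\mathcal Q$ be the event that every label appearing at most once in $X$ appears no more often in $Y$ than in $X$.

Consider B. If $Y$ repeats a label that appears exactly once in $X$, consider the least such label. The expected fraction of non-dust labels among those appearing once is $o(1)$. By Lemma 3.4(a), the probability that this label exists and is not dust is $o(1)$. Also, $Z$ repeats a dust label with probability $o(1)$. Together with Lemma 3.4(b), this gives
$$\Pr[\mathcal Q]\ge\Pr[Y=Z]-o(1)\ge2/3-o(1).$$

The event $\mathcal Q$ depends only on $(X,Y)$, so it also has probability at least $2/3-o(1)$ in A. We can therefore fix the numbers of labels of each type in A so that
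$$\Pr[\mathcal Q\text{ and }Y=Z]\ge1/3-o(1).$$

On $\mathcal Q$, neither $D_1$ nor $D_2$ increases from $X$ to $Y$. Since $W_4\lesssim n\alpha^4=o(r^2)$, Lemma 3.2 gives $D_{\ge4}(Z)-D_{\ge4}(X)=o(r)$ with high probability. The length of the sample grows by $r$. Hence, with probability at least $1/3-o(1)$,
$$Y=Z\quad\text{and}\quad D_3(Y)\ge D_3(X)+\lceil r/2\rceil.\tag{3}$$

Let $\Lambda$ be the labels of probability at most $\alpha^2/n$, namely the light labels and those outside the support. Since $W_3(\Lambda)\lesssim n\alpha^4$, Lemma 3.2 shows that both $D_3^\Lambda(X)$ and $D_3^\Lambda(Z)$ equal $z_0+o(r)$ with high probability, where $z_0=\mathbb ED_3^\Lambda(X)$.

Let $U$ be the labels of $\Omega$ appearing at least three times in $Y$. Let $V$ be the $D_3(X)+\lceil r/2\rceil$ most frequent labels in $X$, with ties broken at random. We have $\mathbb ED_2^\Lambda(X)\asymp n\alpha^2\asymp W_2$ and $z_0\lesssim n\alpha^4$. By Lemma 3.2, with high probability $\Theta(n\alpha^2)$ labels appear exactly twice in $X$, and a constant fraction of them are light.

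Since $r=o(n\alpha^2)$, the set $V$ contains $\lceil r/2\rceil$ uniformly chosen labels that appear exactly twice. So $|V\cap\Lambda|\ge z_0+cr$ with high probability, for some constant $c>0$. Take $z=z_0+cr/2$ in Lemma 3.4(c). By (3), the left side is at least $1/3-o(1)$, while the right side is $o(1)$. This is a contradiction.

The claim for $\rho\le1/8$ follows from monotonicity of $u$, by letting the exponent decrease to $1/8$. This proves Theorem 2.1. ∎

## 5 Amplification below $\sqrt n$

For an integer $R\ge1$, call $p$ *$R$-amplifiable* if it has finite support and some $(n,R)$-amplifier has error at most $0.35$ on every relabeling of $p$. Infinite supports are handled at the end of Section 6.

**Lemma 5.1.** *There is a constant $c_0>0$ with the following property. If $R\le\sqrt n$, $p$ is $R$-amplifiable, and $W_3\le c_0R^2$, then for all $t>0$,*
$$\zeta(t):=p\{x:\lambda_x\le t\}\lesssim\frac1R+\frac{nt}{R^2}.$$

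*Proof.* Write $\zeta=\zeta(t)$. We may assume that $t\le0.01$ and that $R\zeta$ exceeds a large constant, since otherwise the claim is immediate. Run the relabeling experiment with $\Omega$ large enough that the bound in Lemma 3.4(b) is at most $0.01$. Let $\Lambda=\{x\in\Omega:np_\sigma(x)\le t\}$ and $v=\lceil R/2\rceil$.

For small $c_0$, Lemma 3.2 gives, with probability at least $0.98$,
$$D_{\ge3}(Z)-D_{\ge3}(X)\le4RW_3/n+20\sqrt{8W_3}\le R/2.$$
With probability at least $0.64$, we have $Y=Z$ and $D_1(Y)\le D_1(X)$. Comparing lengths, with probability at least $0.62$ we have $Y=Z$ and $D_2(Y)\ge D_2(X)+v$.

Since $W_2(\Lambda)\le n\zeta t$, Lemma 3.2 also gives $D_2^\Lambda(Z)\le z$ with probability at least $0.99$, where
$$z=\mathbb ED_2^\Lambda(X)+2R\zeta t+20\sqrt{n\zeta t}.$$
Let $U$ be the labels of $\Omega$ repeated in $Y$. Let $V$ be the $D_2(X)+v$ most frequent labels in $X$, with ties among observed labels broken by first appearance. Lemma 3.4(c) yields
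$$\Pr[\,|V\cap\Lambda|\le z\,]\ge0.61.\tag{4}$$

Let $A$ be the number of indices $i\le v$ such that $X_i$ lies in $\Lambda$ and appears only once in $X$. All these labels belong to $V$, so $|V\cap\Lambda|\ge D_2^\Lambda(X)+A$. With probability at least $0.99$, at least $v\zeta/2$ of the first $v$ points lie in $\Lambda$. The expected number of these points whose label is repeated is at most $v\zeta t$. By Markov's inequality, $A\ge v\zeta/4$ with probability at least $0.95$.

Finally, $D_2^\Lambda(X)\ge\mathbb ED_2^\Lambda(X)-20\sqrt{n\zeta t}$ with probability at least $0.99$. These two events intersect the event in (4), so
$$R\zeta/8\le2R\zeta t+40\sqrt{n\zeta t}.$$
Since $t\le0.01$, this gives $\zeta\lesssim nt/R^2$. ∎

Let $\tau=n^{1/3}R^{4/3}$. Algorithm 1 (Appendix A) uses $q_2$ if $\widehat W_2\ge c_*\tau$. Failing that, it uses $q_3$ if $\widehat W_3\ge c_*c_0R^2$. Otherwise it uses $q_1$.

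**Proposition 5.2.** *If $R\le\sqrt n$ and $p$ is $R$-amplifiable, then for $r\ge1$ Algorithm 1 has error $O(\sqrt L\,r\,n^{1/6}R^{-4/3})$.*

*Proof.* We bound the contribution of each branch using Lemmas 3.1 and 3.3. Note that $1/\tau\le1/R\le n^{1/6}R^{-4/3}$.

*The branch $q_2$.* Its contribution is $O(r\sqrt{W_1}/\tau)=O(rn^{1/6}R^{-4/3})$.

*The branch $q_3$.* If $W_2>\tau$, this branch has probability $O(1/\tau)$. Otherwise its contribution is $O(r\sqrt\tau/R^2)=O(rn^{1/6}R^{-4/3})$.

*The branch $q_1$.* If $W_3>c_0R^2$, this branch has probability $O(1/R^2)$. Otherwise Lemma 5.1 applies. For $G=\{x:\lambda_x>R/n\}$, it gives $p(G^c)\lesssim1/R$. For $t\ge R/n$, the number of labels with $\lambda_x\in(t,2t]$ is at most $n\zeta(2t)/t\lesssim n^2/R^2$. Summing over $O(L)$ dyadic ranges,
$$W_0(G)\le n+|\{x:R/n<\lambda_x\le1\}|\lesssim Ln^2/R^2.$$
The event $q_1(G)<1/2$ has probability at most $2p(G^c)$. Outside this event, replacing $q_1$ by $q_1^G$ changes the conditional law of the output by at most $rq_1(G^c)$. The contribution of this branch is therefore
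$$O\big(r\,p(G^c)+r\sqrt{W_0(G)}/n\big)=O(r\sqrt L/R).\qquad∎$$

## 6 Amplification above $\sqrt n$

Until the proof of Theorem 2.2, assume that $p$ is $R$-amplifiable and $L^2\sqrt n\le R\le n^{5/6}$. Put
$$h=\Big\lfloor\frac n{1200L}\Big\rfloor,\qquad m=n-2h,\qquad\Gamma=\frac{n^2}{R^2}\ge n^{1/3},\qquad H=\{x:\lambda_x\ge1\}.$$
Let $N_x$ be the count of $x$ among the first $m$ points. Algorithm 2 (Appendix A) partitions the labels with $N_x\ge2$ into *cells* according to the value of $\lfloor24\sqrt{LN_x}\rfloor$.

### 6.1 Consequences of the Oracle's Success

**Lemma 6.1.** *Let $B\ge1$. Let $F_0,F_1,\dots$ be random variables such that $K_\ell=\mathbb EF_{\ell+1}-\mathbb EF_\ell$ is nonnegative and nonincreasing, $K_0\le B$, and $\mathrm{Var}\,F_\ell\le B\ell K_{\ell-1}$ for $\ell\ge1$. Suppose that for all $\ell\ge n$ and all $z$,*
$$\Pr[F_{\ell+R}>z+5]\le\Pr[F_\ell>z]+\tfrac12.\tag{5}$$
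*Then $nK_{n+h}\le600B\Gamma$.*

*Proof.* Let $n+R\le i\le n+h$ and $\ell=i-R+1$. Both $F_\ell$ and $F_{\ell+R}$ have variance at most $v=2BnK_{i-R}$. Apply (5) at $z=\mathbb EF_\ell+3\sqrt v$, and apply Chebyshev's inequality to both variables. This gives
$$RK_i\le\mathbb EF_{\ell+R}-\mathbb EF_\ell\le6\sqrt v+5.$$
If $K_i>600Bn/R^2$, then $RK_i\ge10$, and so
$$K_{i-R}\ge\frac{R^2K_i^2}{288Bn}\ge2K_i.$$
If the lemma failed, we could start at $i=n+h$ and double $\lfloor h/R\rfloor\gtrsim n^{1/6}/L$ times. This contradicts $K_0\le B$. ∎

**Lemma 6.2.** *We have $\sum_{x\notin H}\lambda_x\lesssim\Gamma$ and $\mathbb E\sum_{x:N_x\le1}\lambda_x\lesssim L\Gamma$.*

*Proof.* Let $F_\ell$ be the number of distinct labels in $\ell$ samples. Then $K_\ell=\sum_xp(x)(1-p(x))^\ell$, and Theorem B.1 gives $\mathrm{Var}\,F_\ell\le\ell K_{\ell-1}$. Lemma 3.4(b) gives (5). Lemma 6.1 with $B=1$ yields
$$\sum_x\lambda_x(1-p(x))^{n+h}\lesssim\Gamma.$$
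The first claim follows because $(1-p(x))^{n+h}\gtrsim1$ outside $H$.

For the second, $\Pr[N_x\le1]\le(1+\lambda_x)(1-p(x))^{m-1}$. If $\lambda_x\le10L$, this is at most $O(L)(1-p(x))^{n+h}$. The other labels contribute at most $n(1+n)e^{-9L}\le1$. ∎

For the next two lemmas, let $\sigma$ be a uniform permutation of $H$ that fixes all other labels, and let $X_1,X_2,\dots$ be i.i.d. from $p_\sigma$. Define
$$\hat p_\ell=\mathbb E[p_\sigma\mid X_1,\dots,X_\ell],\qquad\theta_x=\sqrt{np_\sigma(x)},\qquad\hat\theta_x=\sqrt{n\hat p_{n+h}(x)}.$$

**Lemma 6.3.** $\mathbb E\sum_{x\in H}(\theta_x-\hat\theta_x)^2\lesssim L\Gamma$.

*Proof.* Let $P_\ell=\mathbb E_\sigma p_\sigma^\ell$ and $f_\ell(\sigma,s)=\ln(p_\sigma^\ell(s)/P_\ell(s))$, with value $-\infty$ when the numerator vanishes. We apply Lemma 6.1 to $F_\ell=f_\ell(\sigma,(X_1,\dots,X_\ell))$ with $B=2+\ln n$.

*Means.* We have $F_{\ell+1}-F_\ell=\ln(p_\sigma(X_{\ell+1})/\hat p_\ell(X_{\ell+1}))$, so $K_\ell=\mathbb E\,\mathrm{KL}(p_\sigma\|\hat p_\ell)$. This is nonincreasing because the posterior mean minimizes expected KL divergence. The ratio $p_\sigma/\hat p_\ell$ is at most $n$ on $H$ and equals $1$ on the rest of the support. Hence $K_0\le\ln n$.

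*Variances.* For $0<y\le n$,
$$y\ln^2y\le B(y\ln y-y+1).$$
Indeed, with $y=e^t$, this follows from $e^{-t}-1+t\ge t^2/(2+\max\{t,0\})$. Substituting $y=p_\sigma(x)/\hat p_{\ell-1}(x)$ and summing against $\hat p_{\ell-1}$ gives $\mathbb E(F_\ell-F_{\ell-1})^2\le BK_{\ell-1}$. By symmetry, the law of $F_\ell$ given $\sigma$ does not depend on $\sigma$. Theorem B.1, applied conditionally on $\sigma$, now gives $\mathrm{Var}\,F_\ell\le B\ell K_{\ell-1}$.

*Condition (5).* Let $Y$ be the output of the oracle's $(\ell,R)$-amplifier on $X=(X_1,\dots,X_\ell)$. On the event $F_\ell\le z$, the joint probability mass function of $(\sigma,X,Y)$ is at most $e^z$ times the one under which $\sigma$ is independent of $(X,Y)$. For each fixed $s$, $\mathbb E_\sigma e^{f_{\ell+R}(\sigma,s)}\le1$. Markov's inequality therefore gives
$$\Pr[F_\ell\le z\text{ and }f_{\ell+R}(\sigma,Y)>z+5]\le e^{-5}.$$
Replacing $Y$ by a genuine sample costs at most $0.35$, and $0.35+e^{-5}<1/2$.

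Thus $nK_{n+h}\lesssim L\Gamma$. The lemma follows from $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le\mathrm{KL}(P\|Q)$. ∎

### 6.2 Cells Are Nearly Uniform

Let $\mathcal T$ be the event that $|\sqrt{N_x}-\sqrt{m/n}\,\theta_x|\le2\sqrt L$ for every $x$. This event has high probability. On $H$, use Theorem B.2 and $|H|\le n$. Outside $H$, a violation requires $N_x\ge4L$, which has total probability at most $\sum_{x\notin H}\lambda_x/(4L)!=o(1)$. On $\mathcal T$, any two labels in the same cell satisfy
$$|\theta_x-\theta_y|\le5\sqrt L.\tag{6}$$

Set $\omega_{xy}=1/|C\cap H|$ if $x,y\in H$ lie in the same cell $C$, and $\omega_{xy}=0$ otherwise.

**Lemma 6.4.** $\mathbb E\big[\mathbf 1_{\mathcal T}\sum_{x,y}\omega_{xy}(\theta_x-\theta_y)^2\big]\lesssim L\Gamma$.

*Proof.* Let $N'_x$ be the count of $x$ among the $3h$ points $X_{m+1},\dots,X_{n+h}$. For distinct $x,y\in H$, let $\mathcal E_{xy}$ be the event
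$$|N_x+N'_x-N_y-N'_y|\cdot|\ln(\theta_x/\theta_y)|\le30.$$

Fix $\sigma$ and the first $m$ points so that $\mathcal T$ holds and $x,y$ share a cell. We claim that $\mathcal E_{xy}$ has conditional probability at least $1/2$. Assume $\theta_x\ge\theta_y$. The definition of the cells gives
$$|N_x-N_y|<\frac{\theta_x+2\sqrt L}{12\sqrt L}.$$

- Suppose $\theta_x\le10\sqrt L$. Then $N_x=N_y$. Also, $N'_x=N'_y=0$ except with probability at most $3h\cdot200L/n\le1/2$.
- Suppose $\theta_x>10\sqrt L$. Then $|N_x-N_y|\le\theta_x/\sqrt L$, and (6) gives $\ln(\theta_x/\theta_y)\le10\sqrt L/\theta_x$. The difference $N'_x-N'_y$ has mean $(3h/n)(\theta_x^2-\theta_y^2)\le\theta_x/\sqrt L$ and variance at most $\theta_x^2/(200L)$. Its absolute value is therefore at most $2\theta_x/\sqrt L$ with probability at least $1/2$.

This proves the claim.

Now condition instead on $X=(X_1,\dots,X_{n+h})$. Exchanging $\sigma(x)$ and $\sigma(y)$ preserves $\mathcal E_{xy}$. On that event, it changes the posterior probability of $\sigma$ by a factor of at most $e^{60}$. Consequently,
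$$\mathbb E[\mathbf 1_{\mathcal E_{xy}}(\theta_y-\hat\theta_x)^2\mid X]\le e^{60}\,\mathbb E[(\theta_x-\hat\theta_x)^2\mid X].$$
Using $(\theta_x-\theta_y)^2\le2(\theta_x-\hat\theta_x)^2+2(\theta_y-\hat\theta_x)^2$, we get
$$\mathbb E[\mathbf 1_{\mathcal E_{xy}}(\theta_x-\theta_y)^2\mid X]\lesssim\mathbb E[(\theta_x-\hat\theta_x)^2\mid X].$$
The weights $\omega_{xy}$ are functions of $X$, and $\sum_y\omega_{xy}\le1$. By the claim and Lemma 6.3, the quantity in the statement is at most
$$2\,\mathbb E\sum_{x\ne y}\omega_{xy}\mathbf 1_{\mathcal E_{xy}}(\theta_x-\theta_y)^2\lesssim\mathbb E\sum_{x\in H}(\theta_x-\hat\theta_x)^2\lesssim L\Gamma.\qquad∎$$

The expectation in Lemma 6.4 is the same for every value of $\sigma$. From now on we take $\sigma$ to be the identity, so $\theta_x=\sqrt{\lambda_x}$.

### 6.3 The Error of the Amplifier

Algorithm 2 uses the next $h$ points to estimate the mass of each cell. For $x$ in a cell $C$, it sets $q(x)$ to the fraction of these points that fall in $C$, divided by $|C|$. Elsewhere $q(x)=0$. It normalizes $q$ and shuffles $r$ draws into the last $h$ points.

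**Proposition 6.5.** *Algorithm 2 has error $o(1)+O(rL^2/R)$.*

*Proof.* Let $\Xi=\sum_{x:p(x)>0}(q(x)-p(x))^2/p(x)$. Let $\mu_C$ be the average of $\lambda_x$ over the cell $C$. Given the first $m$ points, for $x\in C$ the variable $nq(x)$ has mean $\mu_C$ and variance at most $n\mu_C/(h|C|)$. Thus
$$n\,\mathbb E[\Xi\mid X_1,\dots,X_m]\le\sum_{x:N_x\le1}\lambda_x+\sum_C\sum_{x\in C}\left(\frac{(\mu_C-\lambda_x)^2}{\lambda_x}+\frac nh\cdot\frac{\mu_C}{|C|\lambda_x}\right).\tag{7}$$
We bound the expectation of the right side on $\mathcal T$. By Lemma 6.2, the first sum contributes $O(L\Gamma)$. By (6), $\mu_C\lesssim\lambda_x+L$ for every $x\in C$.

*Labels outside $H$.* Each contributes $O(L^2/\lambda_x)$ to the double sum, and belongs to a cell with probability at most $\lambda_x^2$. Their total contribution is $O(L^2\sum_{x\notin H}\lambda_x)=O(L^2\Gamma)$.

*Variance terms in $H$.* Here $\mu_C/\lambda_x\lesssim L$, so each cell contributes $O(L^2)$. A nonempty cell of index $b$ contains a label of count at least $b^2/(576L)$. The squares of the indices therefore sum to at most $576Ln$, so there are $O((Ln)^{1/3})$ cells. The total contribution is $O(L^3\Gamma)$.

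*Bias terms in $H$.* Here $(\mu_C-\lambda_x)^2/\lambda_x\lesssim L(\sqrt{\mu_C}-\theta_x)^2$. Since $\sqrt{\mu_C}$ is the root mean square of $\theta$ on $C$, the triangle inequality gives, for every $a\ge0$,
$$\sum_{x\in C}(\sqrt{\mu_C}-\theta_x)^2\le4\sum_{x\in C}(\theta_x-a)^2.$$
If $C$ meets $H$, average this over $a=\theta_y$ with $y\in C\cap H$, and use (6):
$$\sum_{x\in C}(\sqrt{\mu_C}-\theta_x)^2\lesssim\sum_{x,y\in C}\omega_{xy}(\theta_x-\theta_y)^2+L\,|C\setminus H|.$$
We have $\mathbb E\sum_C|C\setminus H|\le\sum_{x\notin H}\lambda_x\lesssim\Gamma$. By Lemma 6.4, these terms contribute $O(L^2\Gamma)$.

Altogether, (7) gives
$$\mathbb E[\mathbf 1_{\mathcal T}\Xi]\lesssim L^3n/R^2\le1/L.$$
Hence, with high probability, $\mathcal T$ holds and $\Xi\le1/4$. Let $w=\sum_xq(x)$. By Cauchy–Schwarz, $(1-w)^2\le\Xi$, so on this event $w\ge1/2$ and
$$\chi^2(q/w\,\|\,p)=\mathrm{Var}_p(q/p)/w^2\le4\Xi.$$
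By Lemma 3.1 and Jensen's inequality, the error is at most $o(1)+O\big(r\sqrt{L^3n/(R^2h)}\big)=o(1)+O(rL^2/R)$. ∎

*Proof of Theorem 2.2.* Let $R_1=\lfloor\min\{R,n^{5/6}\}\rfloor$ and $R_2=\lfloor\min\{R,\sqrt n\}\rfloor$. Suppose first that $p$ is $R_1$-amplifiable, and hence also $R_2$-amplifiable.

If $R_1\ge L^2\sqrt n$, use Algorithm 2. Since $r\lesssim R_1/L^3$, its error is $o(1)$ by Proposition 6.5. Otherwise, $g(n,R)\lesssim L^2R_2^{4/3}n^{-1/6}$. By Proposition 5.2, Algorithm 1 with parameter $R_2$ then has error $O(L^{-1/2})$.

Now let $p$ be any distribution with $r^*(p,n)\ge R$. The error of any $(n,r')$-amplifier is $(2n+r')$-Lipschitz in $p$ with respect to total variation. So conditioning $p$ on $\{1,\dots,k\}$ gives an $R_1$-amplifiable distribution for all large $k$. Letting $k\to\infty$ transfers the error bound to $p$.

Both algorithms can be implemented by sorting the sample. ∎

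## 7 Discussion and Future Work

We determined, up to logarithmic factors, the cost of not knowing the unlabeled distribution in sample amplification. The suggestion of Axelrod et al. (2020) to use Good–Turing corrections is borne out between $\sqrt n$ and $n^{5/6}$. Outside this range, no scheme matches the oracle.

We have not optimized constants or logarithmic factors. It remains open whether an amplifier can come within a constant factor of the oracle in the middle range.

Our oracle must handle every relabeling of an infinite domain, so it cannot guess a label that it has not seen. On a known finite alphabet that is not much larger than the support, the oracle is stronger, and our results do not determine the trade-off. Settling that variant would require understanding when it is safe to output unseen labels.

## References

J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A. T. Suresh. Competitive classification and closeness testing. *COLT*, 2012.

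B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020. arXiv:1904.12053.

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. W. Church and W. A. Gale. A comparison of the enhanced Good–Turing and deleted estimation methods for estimating probabilities of English bigrams. *Computer Speech and Language*, 1991.

M. L. Eaton. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics*, 1967.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv preprint, 2025.

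Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*, 2015.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Transactions on Information Theory*, 1994.

## Appendix A: The Two Amplifiers

**Algorithm 1.** The input is $n$ points, a target $r$, and a parameter $R\le\sqrt n$.

1. Split the input into $S_1,S_2,S_3,S_4$, and compute $\widehat W_j$ and $q_j$ as in Section 3.
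2. If $\widehat W_2\ge c_*n^{1/3}R^{4/3}$, set $q=q_2$.
3. Otherwise, if $\widehat W_3\ge c_*c_0R^2$, set $q=q_3$.
4. Otherwise, set $q=q_1$.
5. Output $S_1,S_2,S_3$, followed by $S_4$ with $r$ draws from $q$ shuffled in.

**Algorithm 2.** The input is $n$ points and a target $r$. Let $h=\lfloor n/(1200L)\rfloor$.

1. Let $N_x$ be the count of $x$ among the first $n-2h$ points.
2. Partition $\{x:N_x\ge2\}$ into cells by the value of $\lfloor24\sqrt{LN_x}\rfloor$.
3. Among the next $h$ points, mark those that lie in a cell. If there are none, output $n+r$ arbitrary points.
4. Generate each of $r$ new points independently: choose a uniformly random marked point, and then a uniformly random label from its cell.
5. Output the first $n-h$ points, followed by the last $h$ points with the new points shuffled in.

## Appendix B: Concentration of Measure

**Theorem B.1 (Efron–Stein; see Boucheron et al., 2013).** *Let $F$ be a square-integrable function of independent variables $X_1,\dots,X_\ell$. For each $i$, let $F_{-i}$ be any function of the variables other than $X_i$. Then $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_{-i})^2$.*

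**Theorem B.2 (Chernoff).** *If $N$ is binomial with mean $\mu$, then $\Pr[\,|\sqrt N-\sqrt\mu|\ge t\,]\le2e^{-t^2}$ for all $t>0$.*

This follows from the usual Chernoff exponent and the inequality $a\ln(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$.

**Theorem B.3 (Berry–Esseen for Poisson variables).** *Let $A\sim\mathrm{Poi}(a)$ and $B\sim\mathrm{Poi}(b)$ be independent. The distribution function of $(A-B-a+b)/\sqrt{a+b}$ is uniformly within $O(1/\sqrt{a+b})$ of the standard normal distribution function $\Phi$.*
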